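# Lower bound of guaranteed quality for the cost of connecting tree with given vertex degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal connecting tree problem asks for a tree on $n$ terminals, with prescribed degrees, that minimizes the flow-weighted sum of distances. Goubko and Kuznetsov bounded its optimum from below through a rank-one approximation of the flow matrix, with no guarantee of quality. For every non-negative flow matrix and every degree sequence with $\ell$ leaves, we compute in polynomial time a lower bound within a factor $O(\min\{n/\ell+\log\log n,\ \ell\log n\})$ of the optimum. This factor is $O(\log\log n)$ when a constant fraction of the terminals are leaves. A randomized algorithm builds a tree with the same guarantee in expectation. The dependence on $n/\ell$ is nearly best possible: for every $\varepsilon>0$ it is NP-hard to estimate the optimum within $(n/\ell)^{1-\varepsilon}$.

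**Keywords:** optimal communication network, degree sequence, linear programming bound, hardness of approximation.

**Math Subject Classification:** 05C05, 05C07, 05C12, 68W25, 90C35.

## 1. Introduction

Let $V=\{1,\dots,n\}$, $n\ge3$, be a set of *terminals*. A *flow matrix* $A=(a_{ij})$ is a symmetric non-negative rational matrix with zero diagonal. Fix integers $d_1\ge\dots\ge d_n\ge1$ with sum $2(n-1)$, and let $\ell$ be the number of them equal to one. Denote by $\mathcal T(d)$ the set of trees on $V$ in which each terminal $i$ has degree $d_i$. The *optimal connecting tree* problem is to find
$$C^*=\min_{T\in\mathcal T(d)}C_A(T),\qquad C_A(T)=\sum_{i<j}a_{ij}d_T(i,j),$$
where $d_T(i,j)$ is the distance in $T$. The matrix of these distances is $D(T)$.

The main theorem of Goubko and Kuznetsov [1] can be written as follows. Let $\alpha\in\mathbb R^n$, let the weights $\mu\in\mathbb R^n_+$ be monotone in the degrees on internal vertices, and let $M=\operatorname{diag}(\alpha)+\mu\mu^\top-A$ be positive semidefinite. Then
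$$2C^*\ \ge\ \min_{T\in\mathcal T(d)}\mu^\top D(T)\mu-\tfrac{n-1}{2}\,\mathbf 1^\top M\mathbf 1. \tag{1}$$
They note that this bound can be poor and suggest looking for bounds with better guaranteed quality. We give such a bound.

**Theorem 1.** *There are an absolute constant $K$ and a deterministic polynomial-time algorithm that, for every $A$ and $d$, computes a number $LB$ with*
$$LB\ \le\ C^*\ \le\ K\min\Big\{\frac n\ell+\log\log n,\ \ell\log n\Big\}\,LB .$$
*A random tree in $\mathcal T(d)$ whose expected cost is at most the right-hand side can be built in expected polynomial time.*

The ratio is always $O(\sqrt{n\log n})$. It is $O(\log\log n)$ when $\ell=\Omega(n)$, which covers every sequence without degree two, however unequal its degrees are. By contrast, (1) can miss the optimum by a factor $\Omega(\sqrt n)$ even when all degrees are one or three (Section 7.1).

**Theorem 2.** *For every $\varepsilon>0$ it is NP-hard to approximate $C^*$ within a factor $(n/\ell)^{1-\varepsilon}$, even if the non-zero flows form a forest of stars and $n/\ell\ge n^{1/29}$.*

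Thus, unless P = NP, no polynomial-time lower bound has ratio $(n/\ell)^{1-\varepsilon}n^{o(1)}$ on all instances.

Our main bound is the value of a linear program, introduced in Sections 4 and 5. It assigns terminals to *heights*, which ration their access to vertices of large degree, and to small precomputed *lists* of terminals. Section 6 rounds its solution to a tree with exactly the prescribed degrees and treats sequences with few leaves separately. Theorem 2 is proved in Section 7.2.

## 2. Literature

### 2.1. Trees with given degrees

Without degree constraints the problem is polynomially solvable [2]. With them, a generalized Huffman algorithm solves it for rank-one flows with monotone weights [3], and (1) rests on this result. Veremyev and Goubko [4] proved NP-hardness of the general problem and developed exact mixed-integer formulations.

For arbitrary $A$ and $d$, the best earlier guarantee known to us is the elementary ratio $O(n/\ell+\log n)$ of the total flow, see (3). Theorem 1 improves it when $n/\ell=o(\log n)$ and when $\ell=o(\sqrt{n/\log n})$.

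### 2.2. Demand-aware networks

The same cost is studied under a common upper bound on degrees. Avin, Mondal and Schmid [5] gave a lower bound in terms of the conditional entropy of the flows. For binary trees the problem is NP-hard [6], and constant ratios are known when the flows themselves form a tree [7, 8].

For paths (minimum linear arrangement) and for caterpillars of bounded degree, the ratio $O(\sqrt{\log n}\log\log n)$ is known [9, 10]. Theorem 1 does not improve the case of paths.

### 2.3. Graph partitioning

The lists are computed by a diffusion process. It is related in spirit to random-walk algorithms for small sparse cuts [11] and to capacity releasing diffusion [12]. Its analysis is a form of region growing [13]. The rounding of list variables is that of Kleinberg and Tardos [14]. For sequences with few leaves we apply theorems of Räcke [15] and of Rao and Richa [16].

## 3. Ports, widths and heights

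Logarithms are binary. We write $H_n=\sum_{i\le n}1/i$, $W=\sum_{i<j}a_{ij}$, $a_i=\sum_ja_{ij}$ and $A(X,Y)=\sum_{i\in X,j\in Y}a_{ij}$. For a vector $f$, put $f(X)=\sum_{i\in X}f_i$.

A terminal of degree at least three is a *hub*. The *charge* of a set $X$ is $q(X)=\sum_{i\in X}(d_i-2)$. Then $q(V)=-2$, and each side of an edge of a tree in $\mathcal T(d)$ has charge $-1$. The hubs have total charge $\ell-2$, so
$$|d_i-2|\le n/i\quad\text{for all } i. \tag{2}$$

A *partial tree* is a tree on a subset $U\subseteq V$ in which each $i$ has degree at most $d_i$. The unused units of degree are *free ports*. There are $q(U)+2$ of them.

**Lemma 1.** *Mark $P\ge1$ free ports of a partial tree.*

*(a) Let $X$ be a set of terminals outside the tree, none of degree two, with $P+q(X)\ge0$. Then $X$ can be attached through the marked ports so that each member is within distance $2+\log(1+|X|/P)$ of the owner of a marked port.*

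*(b) The partial tree can be completed to a tree in $\mathcal T(d)$ so that old distances grow by at most $2\lceil n/\ell\rceil$ and the diameter grows by $O(\log(1+n/P)+n/\ell)$.*

*Proof.* (a) Attach $X$ breadth-first, in non-increasing order of degree. A generation consisting of hubs at least doubles the number of ports. So, if the last hub is in generation $k$, then $(2^{k-1}-1)P\le|X|$. The condition $P+q(X)\ge0$ says that enough ports remain for the leaves, which are placed by generation $k+1$.

(b) Mark all free ports and apply (a) to all missing terminals of degree other than two. This uses every port. Insert the missing terminals of degree two into pendant edges, at most $\lceil n/\ell\rceil$ for each leaf. ∎

Starting from a single terminal, we get a tree of diameter $O(n/\ell+\log n)$. Hence
$$W\le C^*\le O(n/\ell+\log n)\,W. \tag{3}$$

**Definition 1.** Let $\Delta_k$ be the least power of two that is at least $\max(d_k,4)$, with $\Delta_k=4$ for $k>n$. The *widths* of $d$ are
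$$x_0=1,\qquad x_{t+1}=\max\{k\Delta_k:\ k\le x_t,\ k\text{ a power of two}\}.$$
Let $k_t$ attain this maximum. Put $\operatorname{lev}(i)=\min\{t:x_t\ge i\}$ and $m=\operatorname{lev}(n)$. Let $\sigma(t,R)=x_t/x_{t-R}$ for $t\ge R$, and $\sigma(t,R)=\infty$ for $t<R$.

**Lemma 2.** *The ratios $\rho_t=x_{t+1}/x_t$ satisfy $4\le\rho_{t+1}\le\Delta_{x_t}\le\rho_t$, and $x_t<k_{t+1}\le x_{t+1}$. Consequently $m\le\lceil\frac12\log n\rceil$, the function $\sigma(t,R)$ is non-increasing in $t$, $\sigma(t,R)\ge4^R$, and $\sigma(t,R)^k\le\sigma(t,kR)$ for positive integers $k$.*

*Proof.* Widths are powers of two, so the choice $k=x_t$ gives $\rho_t\ge\Delta_{x_t}\ge4$. Since $x_{t+2}>x_{t+1}$, we must have $k_{t+1}>x_t$. Therefore $\rho_{t+1}\le\Delta_{k_{t+1}}\le\Delta_{x_t}$. The consequences follow by multiplying consecutive ratios. ∎

The widths control the growth of balls in every admissible tree, wherever its hubs are located.

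**Lemma 3.** *For every $T\in\mathcal T(d)$ there are integer heights $0\le h_i\le\operatorname{lev}(i)$ such that:*

1. *for each $t$, at most $2H_nx_t$ terminals have height at most $t$;*
2. *$|h_i-h_j|\le2d_T(i,j)$;*
3. *the ball of radius $R$ around $i$ has at most $\sigma(h_i,2R)$ vertices.*

*Proof.* For the path $i=v_0,\dots,v_k=j$ put $\beta(i,j)=\prod_{e<k}2d_{v_e}$. The terminals $j$ at distance $k$ from $i$ contribute at most $2^{-k}$ to $\sum_j1/\beta(i,j)$. So the numbers $u_j=\min_i i\,\beta(i,j)$ satisfy
$$1\le u_j\le j,\qquad \sum_j1/u_j\le2H_n,\qquad u_j\le2d_vu_v\ \text{ for adjacent }v,j.$$
Set $h_j=\min\{t:x_t\ge u_j\}$. Then $h_j\le\operatorname{lev}(j)$ and property 1 holds.

Let $v,j$ be adjacent and let $k$ be the largest power of two not exceeding $u_v$. Then $k\le\min(v,x_{h_v})$, so
$$u_j\le4k\Delta_k\le4x_{h_v+1}\le x_{h_v+2}.$$
This gives property 2.

For property 3 we may assume $h=h_i\ge2R$. If $h_v>t$, then $v>x_t$, and so $d_v\le\Delta_{x_t}\le\rho_t$. Hence all degrees in the ball of radius $e<R$ are at most $\rho_{h-2e-1}$. Passing to radius $e+1$ multiplies the size of the ball by at most $1+\rho_{h-2e-1}\le\rho_{h-2e-1}\rho_{h-2e-2}$. The product of these last expressions is $x_h/x_{h-2R}$. ∎

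## 4. Lower bound of optimal connecting tree cost

The next lemma, proved in Section 5, lets us replace arbitrary small sets of terminals by polynomially many lists.

**Lemma 4.** *For each $c\in V$ and each integer $2\le s\le n$, one can compute in polynomial time a set $L(c,s)$ of at most $s^{12}$ terminals with the following property. If $c\in S$, $|S|\le s$ and $a_c=\max_{i\in S}a_i$, then some set $Z$ with $c\in Z\subseteq S\cap L(c,s)$ satisfies*
$$2A(Z,S\setminus Z)\le A(Z,V\setminus S)+a_c/s. \tag{4}$$

Let $\mathcal L$ be the family of these lists, and let $\mathcal R$ be the set of powers of two $1,2,4,\dots$ not exceeding $m$. Introduce variables $\zeta$, $y_i(t)$ for $0\le t\le m+1$, and $z_i^r(L)$ for $r\in\mathcal R$, $L\in\mathcal L$. Each $z_i^r$ is required to be a probability vector supported on the lists that contain $i$.

Define $LB_1$ as the minimum of $\zeta$ subject to the following constraints, for all $i\in V$, $r\in\mathcal R$ and $0\le t\le m$:
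$$1=y_i(0)\ge y_i(1)\ge\dots\ge y_i(m+1)=0,\qquad y_i(\operatorname{lev}(i)+1)=0, \tag{5}$$
$$\sum_j\big(1-y_j(t+1)\big)\le2H_nx_t, \tag{6}$$
$$\sum_{L:\,|L|\le\sigma(t,48r)}z_i^r(L)\ge y_i(t), \tag{7}$$
$$W\le\zeta,\qquad\sum_{i<j}a_{ij}\|y_i-y_j\|_1\le2\zeta,\qquad\sum_{i<j}a_{ij}\|z^r_i-z^r_j\|_1\le\frac{10\zeta}r. \tag{8}$$
After the usual linearization of absolute values, this is a linear program of polynomial size.

**Theorem 3.** *$C_A(T)\ge LB_1$ for every $T\in\mathcal T(d)$.*

*Proof.* We construct a feasible point with $\zeta=C_A(T)$. Take the heights of Lemma 3, and let $y_i(t)$ be $1$ for $t\le h_i$ and $0$ otherwise. Then (5), (6) and the first two inequalities in (8) hold.

Fix $r\in\mathcal R$. Root $T$ and classify its edges by the depth of the lower end modulo $r$. For one of these $r$ classes, deleting its edges separates total flow at most $\zeta/r$. Each remaining component $S$ has diameter less than $2r$. By Lemmas 2 and 3, the number $s=\max(|S|,r+1)\le n$ satisfies
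$$s^{12}\le\sigma(h_i,4r)^{12}\le\sigma(h_i,48r)\quad\text{for all }i\in S. \tag{9}$$

Apply Lemma 4 to $S$, with this $s$ and with a member $c$ of largest $a_c$. Remove the resulting piece $Z$ and repeat on the remainder, with the same $s$, until nothing is left. Let $I_S$ be the total flow between different pieces of $S$. Summing (4) over the pieces gives
$$2I_S\le A(S,V\setminus S)+I_S+\frac1r\sum_{c\in S}a_c.$$
Thus $\sum_SI_S\le2\zeta/r+2W/r$, and the total flow between different pieces of $V$ is at most $5\zeta/r$.

Let $z_i^r$ be concentrated on the list used for the piece containing $i$. The last inequality in (8) follows. Constraint (7) follows from (9) and the monotonicity of $\sigma$. ∎

## 5. Calculation of lower bound

It remains to compute the lists. If $a_c=0$, take $L(c,s)=\{c\}$, for which Lemma 4 is obvious. Otherwise use Listing 1.

> **Listing 1.** Calculate $L(c,s)$.
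>
> 1. Put $w=a_c/s^2$ and $R=V$. Let $f$ be the indicator vector of $c$.
> 2. While $R\neq\emptyset$:
>    - choose a non-empty $Y\subseteq R$ maximizing $\theta=\dfrac{f(Y)}{A(Y,R\setminus Y)+w|Y|}$;
>    - remove $Y$ from $R$, and add $\theta A(Y,\{j\})$ to $f_j$ for each remaining $j\in R$.
> 3. Return the first $\min(n,s^{12})$ terminals in the order of removal.

**Note 1.** Deciding whether the maximum exceeds a given $\theta$ is a minimum cut problem, so binary search finds a maximizer. Scale $A$ and $w$ to be integral. Each of the at most $n$ iterations then multiplies the common denominator of $f$ by an integer of polynomial length, and $f(R)$ never increases. The running time is therefore polynomial.

*Proof of Lemma 4.* Let $Y_k,\theta_k$ be the choices in iteration $k$, and let $f^k$ be the vector $f$ before that iteration. Put $X_k=Y_1\cup\dots\cup Y_k$ and $X_0=\emptyset$. Clearly $c\in Y_1$ and $\theta_1>0$.

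The set $Y_k\cup Y_{k+1}$ has ratio at most $\theta_k$ in iteration $k$. Subtracting the equality for $Y_k$ gives
$$f^k(Y_{k+1})+\theta_kA(Y_k,Y_{k+1})\le\theta_k\big(A(Y_{k+1},V\setminus X_{k+1})+w|Y_{k+1}|\big).$$
The left-hand side is $f^{k+1}(Y_{k+1})$, so $\theta_{k+1}\le\theta_k$. Iteration $k$ decreases $f(R)$ by exactly $w\theta_k|Y_k|$. Hence
$$w\theta_k|X_k|\le1. \tag{10}$$

Fix $S$ as in the lemma. For $Z\subseteq S$ define the additive function $\nu(Z)=A(Z,V\setminus S)+w|Z|$. Put
$$Z_k=S\cap X_k,\qquad\varphi_k=f^k(S\setminus X_{k-1}),\qquad U_k=\varphi_k/\theta_k+\nu(Z_{k-1}),$$
where $U_k$ is defined when $\theta_k>0$. Maximality of $\theta_k$, tested on $S\setminus X_{k-1}$, gives $U_k\le\nu(S)$. Tested on $Y=S\cap Y_k$, it gives
$$f^k(Y)\le\theta_k\big(A(Y,S\setminus X_k)+\nu(Y)\big).$$
Since $\varphi_{k+1}=\varphi_k-f^k(Y)+\theta_kA(Y_k,S\setminus X_k)$, it follows that
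$$\varphi_{k+1}/\theta_k+\nu(Z_k)\ge U_k. \tag{11}$$
The update rule and the monotonicity of $\theta_k$ also give $\varphi_{k+1}\ge\theta_kA(Z_k,S\setminus Z_k)$.

Let $\kappa\ge1$ be the first index with $2A(Z_\kappa,S\setminus Z_\kappa)\le\nu(Z_\kappa)$. It exists because eventually $Z_k=S$. As $w|Z_\kappa|\le a_c/s$, the set $Z_\kappa$ satisfies (4). It remains to show that $|X_\kappa|\le s^{12}$.

If $k<\kappa$ and $\theta_k>0$, then $\xi=\varphi_{k+1}/\theta_k>\nu(Z_k)/2$, so $\theta_{k+1}>0$ too. With $\tau=\theta_k/\theta_{k+1}\ge1$, inequality (11) yields
$$U_{k+1}=\tau\xi+\nu(Z_k)\ge\frac{\tau+2}3\big(\xi+\nu(Z_k)\big)\ge\tau^{1/3}U_k.$$
Since $U_1=1/\theta_1$, we obtain $\nu(S)^3\ge U_\kappa^3\ge1/(\theta_1^2\theta_\kappa)$. Using (10) for $k=1$ and $k=\kappa$,
$$|X_\kappa|\le\frac1{(w\theta_1)^2\,w\theta_\kappa}\le\Big(\frac{\nu(S)}w\Big)^3\le(s^3+s)^3\le s^{12}.$$
This completes the proof. ∎

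## 6. Construction of nearly optimal trees

### 6.1. Rounding to a hierarchy

**Definition 2.** A *hierarchy* consists of:

- integer heights $0\le h_i\le\operatorname{lev}(i)$ such that, for each $t$, at most $6H_nx_t$ terminals have height at most $t$;
- a family $\mathcal C$ of subsets of $V$, any two of which are nested or disjoint.

The *weight* of terminal $i$ is $p_i=\max(1/x_{h_i},1/i)$. Let $g_{ij}$ be the largest $t$ such that some $C\in\mathcal C$ containing $i$ and $j$ has $p(C)\le1/x_t$, or zero if there is no such $t$. Put $\delta(i,j)=h_i+h_j-2g_{ij}$.

The definition gives $g_{ij}\le\min(h_i,h_j)$ and
$$p_i\le1/x_{h_i-1}\ \text{ if }h_i\ge1,\qquad p(V)\le H_n+6H_n(m+1)\le26\log^2n. \tag{12}$$

**Lemma 5.** *A feasible point of (5)–(8) can be rounded, in expected polynomial time, to a random hierarchy with $\mathbb E\sum_{i<j}a_{ij}\delta(i,j)=O(|\mathcal R|\,\zeta)$.*

*Proof.* Choose $\theta$ uniformly in $[\frac13,\frac23]$ and put $h_i=\max\{t:y_i(t)\ge\theta\}$. If $h_i\le t$, then $1-y_i(t+1)>\frac13$. So (5) and (6) give the conditions on heights. Also $\mathbb E|h_i-h_j|\le3\|y_i-y_j\|_1$.

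For each $r\in\mathcal R$ we build a partition $\mathcal P_r$ of $V$. Cut the non-negative integers into intervals of length $r$ with a uniformly random shift, the first interval possibly being shorter. Terminals with heights in the same interval form a *layer*. Given the heights, $i$ and $j$ lie in different layers with probability at most $|h_i-h_j|/r$.

Consider a layer whose interval starts at $t$. Repeatedly draw a uniform list $L$ among those of size at most $\sigma(t,48r)$, and a uniform $\xi\in(0,1]$. The unassigned members of the layer with $z^r_i(L)\ge\xi$ form a new part.

By (7), each member has mass at least $\frac13$ on these lists, so the process takes expected polynomial time. Two members $i,j$ are separated only if the first draw that takes one of them misses the other. This has probability
$$\frac{\sum_L|z^r_i(L)-z^r_j(L)|}{\sum_L\max(z^r_i(L),z^r_j(L))}\le3\|z_i^r-z_j^r\|_1,$$
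where the sums run over the eligible lists. By (8), the expected flow separated by $\mathcal P_r$ is at most $36\zeta/r$.

Let $\mathcal C$ consist of the parts of the common refinements of $\{\mathcal P_{r'}:r'\ge r\}$, for all $r\in\mathcal R$. Suppose $i\in C\in\mathcal P_r$ and $h_i\ge49r$. The layer of $C$ starts at some $t>h_i-r$, so by (12)
$$p(C)\le\frac{\sigma(t,48r)}{x_{t-1}}\le\frac{\sigma(t-1,48r)}{x_{t-1}}\le\frac1{x_{h_i-49r}}.$$
Thus, if no $\mathcal P_{r'}$ with $r'\ge r$ separates $i$ and $j$, then $g_{ij}\ge\max(h_i,h_j)-49r$ and $\delta(i,j)\le98r$. In every case $\delta(i,j)\le2m<4\max\mathcal R$. Consequently
$$\delta(i,j)\le98+196\sum_{r:\ \mathcal P_r\text{ separates }i,j}r.$$
Multiply by $a_{ij}$, sum, and take expectations. ∎

### 6.2. Realizing a hierarchy with the prescribed degrees

Hubs carry flows of their own, so they cannot be moved freely. We build a backbone from a small random sample of hubs and attach the other terminals to it in groups.

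**Lemma 6.** *Let $n/\ell\le\log n$. Given a hierarchy, one can build in expected polynomial time a random tree $T\in\mathcal T(d)$ with*
$$\mathbb E\,d_T(i,j)=O\big(\delta(i,j)+\log\log n+n/\ell\big)\quad\text{for all }i\ne j.$$

*Proof.* We may assume that $n$ exceeds a large absolute constant. Let $\lambda$ be the least power of two that is at least $26\log^2n$, and put $\Lambda=2\log\lambda$. Then $p(V)\le\lambda$ and $\ell\ge n/\lambda$.

If $d_1\ge n/\lambda^7$, Lemma 1(b) applied to terminal 1 gives diameter $O(\Lambda+n/\ell)$. So assume $d_1<n/\lambda^7$.

For $k\le\min(n,\lambda x_t)$, let $k'$ be the largest power of two not exceeding $\min(k,x_t)$. Then $k\le\lambda k'$ and $d_k\le\Delta_{k'}\le\lambda x_{t+1}/k$. Summing over $k$,
$$\text{any set of at most }\lambda x_t\text{ terminals has degree sum at most }\lambda^2x_{t+1}. \tag{13}$$

*Step 1: the backbone.* Let $t_-$ be the first index with $k_t\ge\lambda^2$, and let $t_+$ be the last index with $x_t\le n/\lambda^5$. By Lemma 2, $1\le t_-\le\Lambda$. Also $x_{t_-}\le(\lambda^2/2)\Delta_1\le\lambda^2d_1$, so $t_-\le t_+$.

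For $t\le t_+$, terminal $k_t$ is a hub. Otherwise $x_{t+1}\le4x_t$ and there are fewer than $x_t$ hubs. Then (13) would give $\ell\le4n/\lambda^3$, a contradiction.

For each $t_-\le t\le t_+$, choose uniformly $8k_t/\lambda^2$ of the hubs with indices in $(k_t/2,k_t]$. These ranges are disjoint. Join the chosen hubs into paths of eight, called *nodes of level $t$*. Label these nodes bijectively by the binary words of length $\log(k_t/\lambda^2)$. Each chosen hub has charge at least $\Delta_{k_t}/4$, so each node has at least $2\Delta_{k_t}+2$ free ports.

Link every node of level $t+1$ to the node of level $t$ whose label is a prefix of its own. Link the $k_{t_-}/\lambda^2\le d_1$ nodes of level $t_-$ to terminal 1, regarded as the root at level $t_--1$.

A node of level $t$ has one parent and at most $k_{t+1}/k_t\le\Delta_{k_t}$ children. *Reserve* $\Delta_{k_t}$ of its remaining ports, which makes $x_{t+1}/\lambda^2$ reserved ports on level $t$. At least one unreserved port stays free.

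The total charge of level $t$ is at most $32/\lambda^2$ times the charge of the index range $(k_t/4,k_t/2]$. Hence the backbone, including its root, has charge at most $33\ell/\lambda^2$.

*Step 2: active terminals.* Put $t^*=\max(0,t_+-\Lambda)$. Since $x_{t_++1}>n/\lambda^5$, we have $m-t^*=O(\Lambda)$. By (13), the terminals of height less than $t^*$ have degree sum at most $\lambda^2x_{t^*}\le\ell/\lambda^2$.

Set aside a uniformly random set of $\lceil\ell/\lambda\rceil$ leaves. A terminal is *active* if it is neither set aside nor in the backbone. Let $V_t$ be the set of active terminals with $\min(h_i,t^*)=t$. For every outcome, $V_{t^*}$ contains at least $\ell/2$ leaves and
$$q(V_{t^*})\ge\ell/\lambda-34\ell/\lambda^2-2\ge n/\lambda^3. \tag{14}$$

*Step 3: groups.* Give each terminal a random binary code, independently of the earlier choices. For position $e=1,2,\dots$, take as *blocks* the maximal members of $\mathcal C$ of weight at most $2^{-e}\lambda^{-9}$, together with singletons for the uncovered terminals. Each block receives an independent fair bit, which is the $e$-th bit of all its members.

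Put $b_0=0$ and $b_t=\max\{0,\log(x_{t-1}/\lambda^9)\}$ for $t\ge1$. Split $V_t$ into *groups* according to the first $b_t$ bits. Call a group $G\subseteq V_t$ *good* if:

- $t<t^*$ and $|G|\le2\lambda x_t2^{-b_t}$; or
- $t=t^*$, $q(G)\ge0$, $|G|\le2n2^{-b_t}$, and $G$ has at least $\frac14\ell\,2^{-b_t}$ leaves.

Condition on Steps 1 and 2, and fix $i\in V_t$. Apply Lemma 8 of the Appendix with $b=b_t$ to vectors $\omega$ supported on $V_t$. For $t<t^*$ use $\omega_j=1/x_t$. For $t=t^*$ use three vectors: $(d_j-2)/n$, the constant $1/n$, and $1/n$ times the indicator of leaves. The hypotheses hold by (2) and (12). Together with (14), this shows that the group of $i$ is good with probability at least $1-9/\lambda$.

Therefore each terminal other than 1 belongs to a good group with probability $1-O(1/\lambda)$.

*Step 4: attachment.* A group from $V_t$ receives the reserved ports of those nodes of level $s=\min(t+\Lambda,t_+)$ whose labels begin with its $b_t$ bits. The labels are long enough by Lemma 2, since $s\ge t$. Different groups receive disjoint sets of ports, and each receives $x_{s+1}\lambda^{-2}2^{-b_t}$ of them.

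For $t<t^*$ this number is at least $\lambda^2x_t2^{-b_t}$, so all members of a good group can be attached directly.

For $t=t^*$ it exceeds $n\lambda^{-7}2^{-b_t}$. Attach the members of a good group that have degree other than two by Lemma 1(a). Then insert its members of degree two into its pendant edges, at most $\lceil8n/\ell\rceil$ for each leaf.

Every member $i$ of a good group is now within distance $O(\Lambda+n/\ell)$ of a node serving its group, and that node has level at most $h_i+\Lambda$. Complete the tree by Lemma 1(b). The result has diameter $O(\log n)$.

*Step 5: distances.* Let $i,j$ belong to good groups and put $g=\min(g_{ij},t^*)$. Their codes, and hence the labels of their nodes, share the first $b_g$ bits. Put $s=g-1-2\Lambda$. If $s\ge t_-$, labels of level $s$ have length at most
$$\log(x_s/\lambda^2)\le\log(x_{g-1}/\lambda^{10})\le b_g,$$
so the two nodes have a common ancestor of level $s$. Otherwise the root is a common ancestor of level at least $s$.

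Passing one level takes at most eight edges, and $g_{ij}-g\le m-t^*=O(\Lambda)$. Hence
$$d_T(i,j)=O(\delta(i,j)+\Lambda+n/\ell).$$
The same bound holds between terminal 1, whose height is zero, and a member of a good group. For any fixed pair, the remaining outcomes have probability $O(1/\lambda)$ and add $O(1)$ to the expectation. ∎

### 6.3. Sequences with few leaves

We use two known deterministic polynomial-time algorithms.

- Räcke [15] computes edge-weighted trees $F_1,\dots,F_k$ whose vertex sets contain $V$, with the following property. Let $F_j(X)$ be the least weight of an edge set separating $X$ from $V\setminus X$ in $F_j$. Then, for all $X\subseteq V$,
$$A(X,V\setminus X)\le\min_jF_j(X)\le O(\log n)\,A(X,V\setminus X).$$
- Rao and Richa [16] find an ordering $\pi$ that minimizes $\sum_{i<j}a_{ij}|\pi(i)-\pi(j)|$ within a factor $O(\log n)$.

**Lemma 7.** *A tree in $\mathcal T(d)$ of cost $O(\ell\log n)\,C^*$ can be found in deterministic polynomial time.*

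*Proof.* By (3), we may assume that some terminal has degree two. The cost of a tree is the sum of the flows across its $n-1$ edges. So some set of charge $-1$ is separated from its complement by flow at most $C^*/(n-1)$.

On each $F_j$, minimize $F_j(X)$ subject to $q(X)=-1$ by dynamic programming. A state records the side of the current vertex and the charge collected below it, an integer in $[-n,n]$. The best of the resulting sets satisfies $nA(X,V\setminus X)=O(\log n)C^*$.

Let $U$ be the set of terminals of degree other than two, so $|U|\le2\ell$. Merge $U$ into one point $u$. In an optimal tree the other terminals form fewer than $|U|$ paths, so at most $4\ell$ of them lie at any given distance from $U$. Sorting by this distance gives an ordering of the merged instance of cost at most $8\ell C^*$. We can therefore find one of cost $O(\ell\log n)C^*$. Re-sort it by distance from $u$, which at most triples each distance, and call the result $\pi$.

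Form a path from the degree-two terminals of $X$ in increasing order of $\pi$, followed by those of $V\setminus X$ in decreasing order. Attach $U\cap X$ to its first end and $U\setminus X$ to its last end by Lemma 1(a). Both sets have charge $-1$, so all ports are used.

Two terminals on the same side of $X$ are at distance at most $|\pi(i)-\pi(j)|+O(\log n)$. All other distances are less than $n$. The cost bound follows. ∎

*Proof of Theorem 1.* Let $LB_2$ be the cost of the tree from Lemma 7 divided by its guaranteed ratio, and put $LB=\max(LB_1,LB_2)$. Then $LB\le C^*$ by Theorem 3, and that tree costs $O(\ell\log n)LB$.

If $n/\ell\le\log n$, Lemmas 5 and 6 give a tree of expected cost $O(n/\ell+\log\log n)LB_1$, because $|\mathcal R|=O(\log\log n)$ and $W\le LB_1$. If $n/\ell>\log n$, the tree behind (3) has this property. ∎

**Note 2.** Replacing $LB$ by its maximum with the bound on $C^*$ given by (1) preserves the guarantee and keeps all cases in which (1) is exact.

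## 7. Limits on the quality of lower bounds

### 7.1. Earlier bounds

**Proposition 1.** *Let $n=k^2$ with $k$ even and large, and let all degrees be one or three. Let $A$ be the adjacency matrix of $k$ disjoint cubic graphs of order $k$ whose edge expansion is bounded below by a positive constant. Then $C^*=\Omega(n\log n)$, while the right-hand side of (1) is $O(\sqrt n\log n)$ for all admissible $\alpha,\mu$.*

*Proof.* Let $V_1,\dots,V_k$ be the components. In any admissible tree, choose a vertex $c$ none of whose branches contains more than half of $V_j$. By expansion, $\Omega(k)$ unit flows of $V_j$ pass through $c$. Only $O(\sqrt k)$ vertices are within distance $\frac12\log k$ of $c$, so these flows cost $\Omega(k\log k)$. Summing over $j$ proves the first claim.

Put $v_j=\mu(V_j)$ and $\gamma_j=\alpha(V_j)-A(V_j,V_j)$. Since $M\succeq0$, we have $\operatorname{diag}(\gamma)+vv^\top\succeq0$. So at most one $\gamma_j$ is negative, and we may assume $\gamma_j\ge0$ for $j>1$. Let a prime denote restriction to $V_1$. Then
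$$\mathbf 1^\top M\mathbf 1\ge\mathbf 1^\top M'\mathbf 1+\mu(V)^2-\mu(V_1)^2.$$

Let $D$ be the distance matrix of an admissible tree of diameter $O(\log n)$, which is less than $\frac{n-1}2$. As used in [1], $P=\frac{n-1}2\mathbf 1\mathbf 1^\top-D$ is positive semidefinite. The right-hand side of (1) is therefore at most
$$\mu'^\top D'\mu'-\tfrac{n-1}2\mathbf 1^\top M'\mathbf 1=\operatorname{tr}D'A'-\operatorname{tr}P'M'\le\operatorname{tr}D'A'=O(k\log n).$$
This completes the proof. ∎

On these instances the total flow and the entropy bound of [5] are $O(n)$, since each terminal has only three partners. Theorem 1 gives $LB=\Omega(n\log n/\log\log n)$.

### 7.2. All polynomial-time bounds

For every $\gamma>0$, it is NP-hard to distinguish graphs of order $N$ with independence number at least $N^{1-\gamma}$ from those with independence number at most $N^\gamma$ [17, 18]. We reduce from this problem.

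*Proof of Theorem 2.* Let $G$ be a graph on $\{1,\dots,N\}$, with $N$ large and independence number $\alpha$. We may assume that it has no isolated vertices, since adding a universal vertex preserves $\alpha$. Let $E_i$ be the set of edges at $i$.

We encode the sets $E_i$ by integers, using the familiar moment-curve argument. For an edge $e=\{i,j\}$ put
$$Q_e(x)=(x+i)^2(x+j)^2,\qquad n_e=(N+1)\,Q_e(B),\qquad B=(N+1)^6.$$
For every edge set $F$,
$$\sum_{e\in F}n_e=\sum_{e\in E_i}n_e\quad\Longrightarrow\quad F=E_i. \tag{15}$$
Indeed, the coefficients of $\sum_FQ_e$ and $\sum_{E_i}Q_e$ are non-negative integers less than $B$, so these polynomials coincide. Evaluation at $-i$ gives $F\subseteq E_i$, and positivity of the $n_e$ gives equality.

Put $M=\sum_en_e$ and $Z=2NM$. The terminals are:

- a root $o$ of degree $N$;
- a hub $v_i$ of degree $1+\sum_{e\in E_i}n_e$ for each vertex $i$;
- a *bunch* of $n_e$ leaves for each edge $e$;
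- $M$ further leaves, which form one more bunch together with $o$;
- $Z$ terminals of degree two.

The total charge is $(N-2)+(2M-N)-2M=-2$, as required. Also $\ell=2M$, $N\le n/\ell\le N+2$ and $n=O(N^{28})$, so $n/\ell\ge n^{1/29}$.

In each bunch, one member has unit flow to every other member. In the last bunch this member is $o$. Each terminal of degree two has flow $1/Z$ to $o$. These flows form a forest of stars. We claim that
$$\frac Z{8\alpha}\le C^*\le\frac{6Z}\alpha. \tag{16}$$

For the upper bound, take a maximum independent set $I$ and join $o$ to all $v_i$. For $i\in I$, attach the bunches of $E_i$ to $v_i$, which fills its ports. Attach the other leaves to the remaining ports. Distribute the terminals of degree two evenly over the edges $ov_i$, $i\in I$. Every unit flow travels distance at most four, so the cost is at most $4\ell+\lceil Z/\alpha\rceil\le6Z/\alpha$.

For the lower bound, root any admissible tree at $o$. Call a terminal of degree two *clean* if the edge to its parent splits no bunch. An edge that splits a bunch carries a unit flow. So either the cost is at least $Z/2$, or at least $Z/2$ terminals are clean. Assume the latter.

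The subtree of a clean terminal has charge $-1$. Apart from terminals of degree two, it consists of hubs $v_i$, $i\in J$, and the whole bunches of some edge set $F$. Thus
$$\sum_{i\in J}\Big(\sum_{e\in E_i}n_e-1\Big)-\sum_{e\in F}n_e=-1.$$
Reducing modulo $N+1$ shows that $J=\{i\}$ for some $i$, and then $F=E_i$ by (15).

Clean terminals of equal depth have disjoint subtrees. Their vertices $i$ are therefore distinct and pairwise non-adjacent in $G$. So each depth contains at most $\alpha$ clean terminals, and their depths sum to at least $(Z/2)^2/(2\alpha)$. This proves (16).

For $0<\varepsilon<1$, take $\gamma=\varepsilon/3$. By (16), the two cases of the independent set problem give values of $C^*/Z$ that differ by a factor $\Omega(N^{1-2\varepsilon/3})$. This exceeds $(N+2)^{1-\varepsilon}$ for large $N$. ∎

## 8. Conclusion

The cost of an optimal connecting tree can be estimated from below in polynomial time within $O(\log\log n)$ whenever a constant fraction of the terminals are leaves, with no assumption on the rank of the flow matrix. Terminals of degree two are a real obstacle: when they dominate, no subpolynomial guarantee holds in general unless P = NP.

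The constants in our proofs are large, and we make no claim about practical performance. We have not determined whether the term $\log\log n$ is necessary, or the best ratio as a function of $n$ alone.

## Appendix. Properties of the random codes

Consider the codes from Step 3 of the proof of Lemma 6, and recall that $p(V)\le\lambda$.

**Lemma 8.** *Let $0\le b\le\lambda$ be an integer and let $|\omega_j|\le p_j$ for all $j$. If $b>0$, assume that $p_j\le2^{-b}\lambda^{-9}$ whenever $\omega_j\ne0$. Fix $i$, and let $B$ be the set of terminals whose first $b$ bits agree with those of $i$. Then*
$$\Pr\big(|2^b\omega(B)-\omega(V)|>\lambda^{-3}\big)\le3/\lambda.$$

*Proof.* The case $b=0$ is trivial. The blocks of each position refine those of the preceding one. So, among the first $b$ positions, those at which $j$ and $k$ share a block form an initial segment. Denote its length by $e(j,k)$.

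Let $J$ be the support of $\omega$. Within a block of position $e\le b$, the members of $J$ have total weight at most $2^{-e}\lambda^{-9}$. Hence, for every $k\in V$,
$$\sum_{j\in J}p_j\big(2^{e(j,k)}-1\big)\le b\lambda^{-9}\le\eta:=\lambda^{-8}. \tag{17}$$

Let $I_j=2^b$ if $j\in B$ and $I_j=0$ otherwise, and put $\Omega=\sum_j\omega_jI_j=2^b\omega(B)$. Then $\mathbb EI_j=2^{e(i,j)}$, so $|\mathbb E\Omega-\omega(V)|\le\eta$ by (17).

The variables $I_j$ and $I_k$ are independent unless, at some position among the first $b$, the terminals $j$ and $k$ share a block that excludes $i$. In that case $e(i,j)=e(i,k)<e(j,k)$ and $\mathbb E(I_jI_k)=2^{e(i,j)+e(j,k)}$. In both cases
$$0\le\operatorname{Cov}(I_j,I_k)\le2^{e(i,j)}\big(2^{e(j,k)}-1\big).$$
Applying (17) twice gives
$$\operatorname{Var}\Omega\le\eta\sum_{j\in J}p_j2^{e(i,j)}\le\eta(\lambda+\eta).$$
Thus $\mathbb E(\Omega-\omega(V))^2\le3\lambda^{-7}$, and Markov's inequality completes the proof. ∎
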